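# Identifying Ghost-Free Hybridization Histories in the Presence of Stickiness

Claude

*Autonomous unpublished manuscript*

## Abstract

When gene trees disagree strongly, their Fréchet mean in Billera–Holmes–Vogtmann tree space can stick to the star tree. Lammers, Nye and Huckemann suggested that the directional derivatives of the Fréchet function at that tree may still be informative about the underlying evolution. We show that they can determine it completely.

We consider the multispecies coalescent on a network, with piecewise constant population sizes and mutation rates. A history is called ghost-free if the ancestry matrix of each of its events has full column rank. This allows any finite number of speciations, hybrid speciations and one-way or nondegenerate two-way introgression pulses. For every bound on the size of a history there is a number $n_0$, which we do not make explicit, with the following property. If at least $n_0$ individuals are sampled per species, the derivatives distinguish each ghost-free history within the bound from every other history within the bound, ghost-free or not. This holds for all parameter values, not only generic ones. It rests on a new identifiability theorem for the expected joint site frequency spectrum.

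Under the same assumptions, the two-sample test of Lammers, Nye and Huckemann is consistent when all directions, or the directions of the data, are used. Among binary species trees with at least four species and constant parameters on each branch, one individual per species suffices to identify the tree and its nonterminal branches.

## 1 Introduction

The tree space $\mathbb T_N$ of Billera et al. (2001), or BHV space, consists of the rooted trees with $N$ labelled leaves and weighted internal edges. It is a Hadamard space. A distribution $P$ on it with finite second moment therefore has a unique Fréchet mean (Sturm, 2003), the minimizer of
$$F_P(W)=\frac12\int d^2(W,T)\,\mathrm dP(T).$$
When $P$ is a distribution of gene trees, one would like this mean to reflect the history of the species. Stickiness stands in the way. A whole open set of distributions can have the star tree $\star$ as mean, and sample means then eventually equal $\star$ as well (Hotz et al., 2013; Barden and Le, 2018). Miller et al. (2015, Section 5.3) note that stickiness prevents the mean from identifying the species tree. Jaffe (2026) studies whether an observed trifurcation of the mean will persist as data accumulate.

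Lammers et al. (2024) proposed to use the directional derivatives $\nabla_\sigma F_P(\star)$ in this situation. They built a two-sample test on them and applied it to gene trees from hybridizing baboon populations, whose mean is $\star$. Their paper ends with the suggestion that these derivatives may preserve information on how gene trees arise from the history of the species. How much they preserve is not obvious. In a Euclidean space the derivatives at a point determine the mean and nothing else.

Our main result, Theorem 4.1, is that under the coalescent the derivatives can preserve the entire history. They determine the network, the direction and proportion of every gene flow event, all branch lengths in coalescent units, and the mutation-scaled population sizes. We need three assumptions:

1. The scaled population sizes are piecewise constant.
2. The history is ghost-free (Definition 3.2).
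3. Enough individuals are sampled from each species, in terms of a bound on the size of the histories being compared.

Hybridizations may be nested, may overlap and may recur between the same populations. No parameter values within the class are excluded. The competing history may contain ghost lineages, so these can never imitate a ghost-free history.

The geometric part of the argument is short. The derivative formula at a trifurcation (Barden et al., 2018) shows that the derivatives at $\star$ determine the mean length of every split. These means form the expected joint site frequency spectrum without singletons. The main work is Theorem 4.3, which recovers the history from that spectrum.

The closest earlier result is due to Bhaskar and Song (2014). They proved that the spectrum of a single population identifies piecewise defined size histories, with explicit sample sizes. Myers et al. (2008) had shown that some such restriction is necessary. The joint spectrum is widely used to fit models with many populations and admixture (Gutenkunst et al., 2009; Kamm et al., 2020), but we know of no earlier general identifiability theorem for these models.

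For networks, identifiability has been studied from quartet frequencies (Solís-Lemus and Ané, 2016; Baños, 2019; Allman et al., 2025) and from average distances (Xu and Ané, 2023). Those results need far fewer individuals than ours. They concern partial features of a network, or classes such as level-1 and certain galled tree-child networks, often at generic parameters. Our proof removes the most recent event and proceeds by induction, an idea taken from cherry picking in orchard networks (Erdős et al., 2019; van Iersel et al., 2022). The new step is to recognize that event from the spectrum.

Section 2 collects what we need about BHV space, and Section 3 defines the model. Section 4 states the identifiability results and Section 5 their statistical consequences. Examples and a discussion follow. The proofs are in Appendix A.

## 2 Billera–Holmes–Vogtmann Phylogenetic Tree Spaces

### 2.1 Notation

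Let $N\ge3$. We identify a split with its side not containing the root, a set of between $2$ and $N-1$ leaves. As in Lammers et al. (2024), $|s|_T$ is the length of the split $s$ in $T$, taken to be zero if $s$ is absent. Further, $\|T\|=d(\star,T)$, and $W+\varepsilon s$ is the tree $W$ with a compatible split $s$ added at length $\varepsilon$. The compact space of directions at $\star$ is $\Sigma_\star$.

Since $\mathbb T_N$ is a Euclidean cone with apex $\star$, we have
$$h_T(W):=\tfrac12\big(d^2(W,T)-\|W\|^2-\|T\|^2\big)=-\|W\|\,\|T\|\cos\angle_\star(W,T).$$
Consequently
$$F_P(W)=F_P(\star)+\tfrac12\|W\|^2+\Delta_P(W),\qquad \Delta_P(W):=\int h_T(W)\,\mathrm dP(T).\tag{1}$$
If $W$ has direction $\sigma$, then $\Delta_P(W)=\|W\|\,\nabla_\sigma F_P(\star)$. Knowing $\Delta_P$ is thus the same as knowing all directional derivatives at $\star$.

### 2.2 Mean Split Lengths

Write $\ell_P(s)=\int|s|_T\,\mathrm dP(T)$.

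**Proposition 2.1.** *Let $P$ have finite second moment. Let $W$ be a tree with $N-3$ splits, and let $s,s',s''$ be the three splits that resolve it. Then*
$$\ell_P(s)=\lim_{\varepsilon\downarrow0}\frac{\Delta_P(W+\varepsilon s')+\Delta_P(W+\varepsilon s'')-2\Delta_P(W)}{2\varepsilon}.$$
*In particular, the directional derivatives at $\star$ determine $\ell_P(s)$ for every split $s$.*

## 3 Histories of Speciation and Hybridization

### 3.1 Branches and Events

Time runs into the past, which we picture as upward. A *branch* is a pair $(t,\theta)$. Here $t\in(0,\infty]$ is its length in coalescent units, and $\theta:[0,t)\to(0,\infty)$ is a right-continuous step function with finitely many steps, called *epochs*. The value $\theta(s)$ converts coalescent time into gene tree length. It is proportional to population size times mutation rate.

An *event* $(C,D,M)$ consists of a nonempty set $C$ of child populations, a set $D$ of new parent populations, and a row-stochastic $C\times D$ matrix $M$. We require the bipartite graph of positive entries of $M$ to be connected, and we exclude $|C|=|D|=1$. The *parents of a child* $i$ are the $p$ with $M_{ip}>0$. The child is *pure* if it has one parent and *mixed* otherwise.

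**Definition 3.1.** A *history* $H$ on a finite set $I$ of species is defined recursively as one of the following.

1. If $|I|=1$, a single infinite branch, the *root branch*.
2. A *first event* $(C,D,M)$ with $C\subseteq I$, a finite branch for each member of $C$, and a history $H^-$ on $(I\setminus C)\cup D$.

Two histories are equal if they differ only by renaming ancestral populations and by exchanging consecutive events that have no population in common. The *size* of a history is its total number of epochs.

Every population other than the root is thus a child of exactly one event, which we call its event. No molecular clock is imposed.

**Definition 3.2.** A history is *ghost-free* if the matrix of each of its events has full column rank.

**Example 3.3.** For $\gamma,\gamma'\in(0,1)$, the matrices
$$\begin{pmatrix}1\\1\end{pmatrix},\qquad\begin{pmatrix}1-\gamma&\gamma\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\gamma&1-\gamma\\0&1\end{pmatrix},\qquad\begin{pmatrix}1-\gamma&\gamma\\\gamma'&1-\gamma'\end{pmatrix}$$
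describe speciation, one-way introgression, hybrid speciation and two-way introgression. All have full column rank, the last provided $\gamma+\gamma'\ne1$. The matrix $(\gamma\ \ 1-\gamma)$ does not. It describes gene flow from a ghost lineage with no other sampled continuation. The label switching for two-way introgression found by Yang and Flouri (2022) is, in our terms, a renaming of the two parents.

### 3.2 Gene Trees and Their Stickiness

Sample $n_i\ge1$ individuals from species $i$, with $N=\sum n_i\ge3$. Their lineages follow the multispecies network coalescent (Yu et al., 2012). Within a branch, each pair of lineages merges at rate one, and each lineage gains length $\theta(s)\,\mathrm ds$. At an event, each lineage in a child $i$ independently moves to the parent $p$ with probability $M_{ip}$.

Discarding pendant edge lengths gives a random point of $\mathbb T_N$, whose law we denote by $P_H$. It has finite second moment. It also has full support, because with positive probability no lineages merge below the root branch, and any binary tree can then form there.

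Stickiness occurs whatever the events are.

**Proposition 3.4.** *Fix the events of a history and the sample sizes, and let $\theta\equiv1$. If all finite branches are sufficiently short, then $\nabla_\sigma F_{P_H}(\star)>0$ for every $\sigma\in\Sigma_\star$. Hence the Fréchet mean is $\star$ and is sticky.*

## 4 Finding the History from the Directional Derivatives

### 4.1 The Main Result

**Theorem 4.1.** *For every $\kappa$ there is a number $n_0=n_0(\kappa)$ with the following property. Let $H$ and $H'$ be histories of size at most $\kappa$ on the same species, and let $H$ be ghost-free. Use the same sample sizes $n_i\ge n_0$ for both. If*
$$\nabla_\sigma F_{P_H}(\star)=\nabla_\sigma F_{P_{H'}}(\star)\qquad\text{for all }\sigma\in\Sigma_\star,$$
*or merely $\ell_{P_H}=\ell_{P_{H'}}$, then $H=H'$.*

Multiplying each gene tree by an independent positive factor with mean one and finite variance leaves $\Delta_P$ unchanged. The theorem therefore tolerates rate variation of this kind among genes, even when its law is unknown.

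### 4.2 The Joint Frequency Spectrum

Let $\mathcal V$ be the space of polynomials in $(x_i)_{i\in I}$ that vanish at $\mathbf 0$ and at $\mathbf 1=(1,\dots,1)$. It is spanned by the polynomials $x^a(1-x)^b$ with nonzero multi-indices $a,b$. Those with $|a|\ge2$ span
$$\mathcal V^\circ=\{f\in\mathcal V:\nabla f(\mathbf 0)=0\}.$$
Let $L_i=\frac12x_i(1-x_i)\partial_i^2$ be the Wright–Fisher generator in the variable $x_i$. The next lemma records the standard duality between coalescent and diffusion in the form we need.

**Lemma 4.2.** *There is a unique linear functional $\Phi_H$ on $\mathcal V$ with the following property. In a sample of sizes $a+b$, the value $\Phi_H(x^a(1-x)^b)$ is the expected length of the edge, pendant or internal, whose descendants are exactly a given subsample of sizes $a$.*

*If $(C,D,M)$ is the first event, then*
$$\Phi_H(f)=\sum_{i\in C}\int_0^{t_i}\theta_i(s)\,\partial_i(e^{sL_i}f)(\mathbf 0)\,\mathrm ds+\Phi_{H^-}(Sf),\qquad Sf=\Big(\prod_{i\in C}e^{t_iL_i}f\Big)\circ M,\tag{2}$$
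*where composition with $M$ substitutes $\sum_pM_{ip}x_p$ for $x_i$, $i\in C$. For the root branch only the integral remains. Moreover, there is a unique positive measure $\varphi_H$ on $[0,1]^I\setminus\{\mathbf 0,\mathbf 1\}$ with $\Phi_H(f)=\int f\,\mathrm d\varphi_H$ for all $f\in\mathcal V$.*

We call the integrals in (2) *source terms*. The restriction of $\Phi_H$ to $\mathcal V^\circ$ is the expected joint site frequency spectrum, without singletons, for all sample sizes at once.

**Theorem 4.3.** *Let $H$ be ghost-free and let $H'$ be any history on the same species. If $\Phi_H=\Phi_{H'}$ on $\mathcal V^\circ$, then $H=H'$.*

### 4.3 Recognizing the Most Recent Event

**Definition 4.4.** Follow a species $i$ upward for as long as its population is a pure child. The branches traversed form the *line* of $i$. The line ends at the first event at which the population is mixed, or else it contains the root branch. Its total length is $\tau_i\in(0,\infty]$. A species $z\ne i$ *reaches* the line if a lineage from $z$ enters it with positive probability.

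**Lemma 4.5.** *Let $H,H'$ be histories on $I$ with $\Phi_H=\Phi_{H'}$, and let $i\in I$.*

1. *The line of $i$ has the same length and carries the same function $\theta$ in both histories.*
2. *The same species reach it in both histories.*
3. *If $i$ is a mixed child in one history, then it is a mixed child in the other, with the same branch.*

The idea is to evaluate $\Phi_H$ on eigenfunctions of $L_i$ of large degree $k$. Drift along the line damps these at a rate quadratic in $k$, which reveals the length of the line. A lineage that joins the line lowers the degree by one. This leaves a correction exponential in $k$, and different entry points contribute with the same sign.

**Lemma 4.6.** *Let $\Phi_H=\Phi_{H'}$, and suppose that the first event $(C,D,M)$ of $H$ has full column rank. Then the members of $C$ are children of a single event of $H'$ and have the same branches in both histories. The rows of that event indexed by $C$ form the matrix $M$, after deleting zero columns and reordering the others.*

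### 4.4 Species Trees with One Individual per Species

Without hybridization the sample size can be made explicit.

**Theorem 4.7.** *Consider binary species trees on at least four species, with $\theta$ constant on each branch, and sample one individual per species. Within this class, the directional derivatives at $\star$ determine the species tree and the parameters of all nonterminal branches. Hence they determine $P_H$.*

Terminal branches do not influence $P_H$ in this setting. With three species the statement fails, since there are three parameters and only two distinct derivatives. Recovering the topology from mean lengths is a known idea (Liu et al., 2009; Dasarathy et al., 2015). Expected quartet edge lengths were used to estimate branch lengths by Tabatabaee et al. (2023).

## 5 Hypothesis Testing and Estimation in the Presence of Stickiness

For two samples $\mathcal T,\mathcal T'$ of gene trees, Lammers et al. (2024) use the statistic
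$$Z=\sup_{\sigma\in\Sigma}\big|\nabla_\sigma F_{\mathcal T}(\star)-\nabla_\sigma F_{\mathcal T'}(\star)\big|$$
and calibrate it by permutation. Let $Z_1,\dots,Z_B$ be its values after $B$ random permutations, where $(B+1)\alpha\ge1$. We reject at level $\alpha$ if $1+\#\{b:Z_b\ge Z\}\le(B+1)\alpha$.

**Corollary 5.1.** *Let $H\ne H'$ be histories of size at most $\kappa$ on the same species, at least one of them ghost-free, and let all $n_i\ge n_0(\kappa)$. Let $\mathcal T,\mathcal T'$ be independent i.i.d. samples from $P_H,P_{H'}$. Let $\Sigma$ be $\Sigma_\star$ or the set of directions of the sampled trees. Then the rejection probability tends to one as both numbers of gene trees tend to infinity.*

The *shape* of a history lists the children and parents of its events and the number of epochs of each branch.

**Corollary 5.2.** *Fix a compact set of parameters for each of finitely many shapes of size at most $\kappa$, and let all $n_i\ge n_0(\kappa)$. Suppose that gene trees are drawn independently from $P_H$, where $H$ is ghost-free and belongs to this family. Fit the empirical mean split lengths by least squares over the family. Then almost surely every limit point of the estimates describes $H$.*

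## 6 Examples

### 6.1 The Direction of Gene Flow between Sister Species

Suppose that species $1$ received a fraction $\gamma$ of its ancestry from its sister species $2$ in a single pulse. Once the two terminal branches are removed, $\varphi_H$ lives on the parallelogram with corners
$$(0,0),\quad(1-\gamma,0),\quad(\gamma,1),\quad(1,1).$$
It has atoms at the second and third corners. Gene flow in the opposite direction gives the mirror image in the diagonal. Thus both direction and proportion are visible in the spectrum, even when the Fréchet mean is $\star$.

### 6.2 Two Histories with Ghosts

Take one species whose event has matrix $(\frac12\ \ \frac12)$. Let its two parents have branches of equal length, with constant values $\theta_a$ and $\theta_b$, and then merge. By (2) and symmetry, $\Phi_H$ depends on these values only through $\theta_a+\theta_b$. Theorem 4.3 therefore fails if both histories may have ghosts.

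## 7 Discussion

For ghost-free histories and sufficiently large samples per species, the collapse of the Fréchet mean causes no loss of identifiability. The derivatives at the star tree determine the history, and with it the whole gene tree distribution.

The main limitation is that $n_0$ comes from the Hilbert basis theorem and is not explicit. Any argument using only mean split lengths needs $n_0$ to grow with $\kappa$, because two species with $n$ individuals each give fewer than $(n+1)^2$ distinct means. We do not know whether the full function $\Delta_P$ permits a bounded $n_0$, or whether it separates two histories with ghosts.

We also assume exactly observed rooted gene trees, exclude continuous migration, and give no bound on the number of genes required. Even for one population, inference from the spectrum can be badly conditioned (Terhorst and Song, 2015).

## Appendix A Proofs

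### A.1 Proof of Proposition 2.1

The tangent cone at $W$ is $\mathbb R^{N-3}\times\mathbb T_3$, where the three rays of $\mathbb T_3$ correspond to $s,s',s''$. Consider the geodesic from $W$ to a tree $T$, parametrized by $[0,1]$. A split of $T$ that is compatible with $W$ and absent from it grows linearly from time zero. A split incompatible with $W$ appears only at a positive time (Owen and Provan, 2011).

Hence the $\mathbb T_3$-component of the initial velocity has coordinates $|s|_T,|s'|_T,|s''|_T$, at most one of which is nonzero. By the first variation formula, the derivative of $F_P$ at $W$ in the direction of $s'$ is
$$\ell_P(s)+\ell_P(s'')-\ell_P(s').$$
Adding the corresponding derivative for $s''$ gives $2\ell_P(s)$. Since $\|W+\varepsilon s'\|^2=\|W\|^2+\varepsilon^2$, and likewise for $s''$, (1) lets us replace $F_P$ by $\Delta_P$. Finally, every split belongs to some binary tree. ∎

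### A.2 Proof of Proposition 3.4

As the finite branches shrink, the probability of a merger below the root branch tends to zero. Given no such merger, the gene tree has the law $P_0$ of Kingman's coalescent. Second moments stay bounded, so $\Delta_{P_H}\to\Delta_{P_0}$ uniformly on $\{\|W\|=1\}$. It suffices to show that $\Delta_{P_0}>0$ there.

The law $P_0$ is invariant under permutations of the leaves, and every split is incompatible with one of its images. The unique mean is therefore $\star$, and $\Delta_{P_0}\ge0$. Each $h_T$ is convex, being the limit of $(d^2(\cdot,cT)-c^2\|T\|^2)/(2c)$ as $c\to\infty$.

Suppose that $\Delta_{P_0}(W)=0$ for some $W\ne\star$. Choose a permuted copy $W'$ having a split incompatible with $W$. By convexity, $\Delta_{P_0}$ vanishes on the geodesic from $W$ to $W'$. Hence $h_T$ is affine along it for almost every $T$, and by full support for every $T$.

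Some split $e$ of $W$ shrinks to zero at an interior point $W_0$ of this geodesic. Extend the topology just before $W_0$ to a binary one. The two splits that can replace $e$ in it are compatible with $W_0$ and incompatible with each other. So one of them, say $s$, is absent from the geodesic near $W_0$.

For $T=\star+s$, the value of $h_T$ at a tree not containing $s$ is the norm of the lengths of its splits incompatible with $s$. Near $W_0$ this value is nonnegative. It is zero at $W_0$ and positive just before. It is therefore not affine, a contradiction. ∎

### A.3 Auxiliary Facts and Proof of Lemma 4.2

**Eigenfunctions.** For $k\ge2$, let $J_k$ be the polynomial of degree $k-2$ that is orthogonal for the weight $x(1-x)$ on $[0,1]$ and has $J_k(0)=1$. Put $G_k=x(1-x)J_k$ and $\lambda_k=\binom k2$. The $J_k$ are shifted Gegenbauer polynomials of index $3/2$. We use the following classical facts (Kimura, 1955; Szegő, 1975):
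$$LG_k=-\lambda_kG_k,\qquad |J_k|\le1\text{ on }[0,1],\qquad\int_0^1J_k^2\,x(1-x)\,\mathrm dx=\frac1{k(k-1)(2k-1)},$$
and, for $k\ge3$,
$$xG_k=\tfrac12G_k-a_kG_{k-1}-a_k'G_{k+1},\qquad a_k=\frac{k-2}{4k-2},\quad a_k'=\frac{k+1}{4k-2}.\tag{3}$$
The eigenvalue equation and integration by parts give the first identity below. Orthogonality gives the second.
$$\int_0^1G_k\,\frac{2\,\mathrm dx}x=\frac1{\lambda_k},\qquad\int_0^1xG_k\,\frac{2\,\mathrm dx}x=0\quad(k\ge3).\tag{4}$$

**Lemma A.1.** *Let $\nu$ be a finite measure on $[0,1]$ with $\int J_k\,\mathrm d\nu=c/\lambda_k+r_k$, where $r_k=O(\rho^k)$ for some $\rho<1$. Then $\nu$ has a continuous density, with value $2c$ at $0$.*

*Proof.* The series
$$2c(1-x)+\sum_kk(k-1)(2k-1)\,r_kG_k(x)$$
converges uniformly. By (4) and orthogonality, it integrates each $J_k$ as $\nu$ does. The $J_k$ span all polynomials. ∎

**The functional.** Truncate the root branch at height $R$. For $a\neq0$, let $K_R(x^a)$ be the expected length below this height of the lineage ancestral to an entire sample of sizes $a$. Put $K_R(1)=0$ and extend linearly.

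The coalescent is consistent under subsampling. By inclusion–exclusion, $K_R(x^a(1-x)^b)$ is therefore the expected length below height $R$ that is ancestral to all of the first subsample and to none of the second. For $a,b\ne0$ this converges as $R\to\infty$, which defines $\Phi_H$.

We have $Lx^n=\lambda_n(x^{n-1}-x^n)$. Thus $e^{sL_i}x^a$ is the generating function of the lineage counts after time $s$ in population $i$. Composition with $M$ describes the independent choices of parents. Finally, $\partial_ix^a(\mathbf0)$ is the indicator that there is exactly one lineage and that it lies in $i$. This proves (2) for $K_R$, and hence for $\Phi_H$.

**The measure.** We use the construction of Sawyer and Hartl (1992). Let $P_s(x,\mathrm dy)$ be the transition law of the Wright–Fisher diffusion, which acts on polynomials as $e^{sL}$. As $x\downarrow0$, the moments of the probability measures $yP_s(x,\mathrm dy)/x$ converge. So these measures converge to some $\pi_s$.

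We have $\int J_k(y)(1-y)\,\mathrm d\pi_s=e^{-\lambda_ks}$. By Lemma A.1, $\pi_s$ has no atom at $0$ for $s>0$. The measure $Q_s=\pi_s/y$ on $(0,1]$ therefore satisfies
$$\int f\,\mathrm dQ_s=(e^{sL}f)'(0)\qquad\text{for polynomials with }f(0)=0.$$

A *mutation on a branch* $(t,\theta)$ is the following configuration of frequencies. At the lower end of that branch the frequency is distributed according to $\int_0^t\theta(s)Q_s\,\mathrm ds$. All other branches not below it have frequency zero. Going downward, the children of an event start at $M$ times the frequencies of the parents, and then follow independent Wright–Fisher diffusions.

Sum the resulting measures of the species' frequencies over all branches, and discard the points $\mathbf0$ and $\mathbf1$. By (2), this measure represents $\Phi_H$. For uniqueness, multiply a representing measure by $\sum_{i,j}x_i(1-x_j)$, which is positive away from $\mathbf 0$ and $\mathbf 1$. The result is a finite measure on a cube with prescribed moments. ∎

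**Two tools.** The construction also applies when some species have branches of length zero.

*Removal.* Suppose that $\Phi_H=\Phi_{H'}$ and that a species $i$ has the same finite branch in both histories. Then the functionals remain equal when this branch is given length zero. Indeed, its source terms agree, and $e^{tL_i}$ is a bijection of $\mathcal V$. The event of $i$ need not come first, because earlier events do not involve $x_i$.

*Steering.* For $s>0$ and $0<x<1$, the law $P_s(x,\cdot)$ charges $0$, $1$ and every open subinterval. Let $R$ be a set of parents of one event, not containing the root. Prescribe the frequency $0$ or $1$ at the lower end of each branch in $R$. Prescribe an open subinterval of $(0,1)$ for every other branch of finite positive length that is not below $R$. Then mutations on the root branch give this outcome positive mass, because every diffusion concerned starts inside $(0,1)$.

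### A.4 Proof of Lemma 4.5

Write $\tau=\tau_i$, and let $\theta$ be the step function along the line. Let $\Phi_s$ be the one-variable functional for lineages started on the line at height $s$. If $\tau<\infty$, then $\Phi_\tau$ refers to the point just below the event ending the line. Each $\Phi_s(G_k)$ is the integral of $J_k$ against a finite measure, so it is bounded in $k$. By (2),
$$\Phi_s(G_k)=\int_s^u\theta(v)e^{-\lambda_k(v-s)}\,\mathrm dv+e^{-\lambda_k(u-s)}\Phi_u(G_k)\tag{5}$$
for finite $s\le u\le\tau$. In particular, for $s<\tau$ there is $\varepsilon>0$ with
$$\Phi_s(G_k)=\theta(s)/\lambda_k+O(e^{-\varepsilon\lambda_k}).\tag{6}$$

If $\tau<\infty$, the line ends in a mixed child. Steer one of its parents to $1$ and the others to $0$. This shows that the measure representing $\Phi_\tau$ has an atom inside $(0,1)$. Lemma A.1 then gives
$$\limsup_{k\to\infty}|\Phi_\tau(G_k)-c/\lambda_k|^{1/k}=1\qquad\text{for every }c.\tag{7}$$

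**Part 1.** Primes refer to $H'$. Suppose that $\theta$ and $\theta'$ first differ at $s<\min(\tau,\tau')$. Then (5) gives $\Phi_s(G_k)=\Phi_s'(G_k)$, which contradicts (6). So they agree below $\min(\tau,\tau')$.

If $\tau<\tau'$, then (5) gives $\Phi_\tau(G_k)=\Phi'_\tau(G_k)$. The left side satisfies (7) and the right side satisfies (6), which is impossible. By symmetry, $\tau=\tau'$.

**Part 2.** If $\tau=\infty$, every species reaches the line. Let $\tau<\infty$ and $z\ne i$. We claim that
$$z\text{ reaches the line}\iff e^{\lambda_k\tau}\,\Phi_H\big(G_k(x_i)x_z\big)\text{ is unbounded in }k.\tag{8}$$

Let $s_1<s_2<\cdots$ be the heights at which a single lineage from $z$ can enter the line, and let $\alpha_m>0$ be their probabilities. All $s_m$ are less than $\tau$. Apply (2) successively. The factor $x_z$ stays linear and follows the law of that lineage until it enters the line. Before entry there are no source terms, since the polynomial is divisible by a product of two different variables. Thus
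$$\Phi_H\big(G_k(x_i)x_z\big)=\sum_m\alpha_me^{-\lambda_ks_m}\Phi_{s_m}(xG_k)+O(e^{-\lambda_k\tau}).\tag{9}$$
The remainder comes from routes that avoid the line, and is bounded using $|G_k|\le x(1-x)$. This proves boundedness in (8) when $z$ does not reach the line.

Now suppose that it does. Let $u$ be the first discontinuity of $\theta$ in $(s_1,\tau)$, or $u=\tau$ if there is none. Put
$$\beta_k=\Phi_u(G_k)-\theta(s_1)/\lambda_k.$$
This sequence is bounded. By (6) if $u<\tau$, and by (7) if $u=\tau$, it satisfies $\limsup|\beta_k|^{1/k}=1$. For $s_1\le s<u$, equation (5) reads
$$\Phi_s(G_k)=\theta(s_1)/\lambda_k+e^{-\lambda_k(u-s)}\beta_k.$$

Insert this and (3) into (9). The terms involving $\theta(s_1)/\lambda_k$ and its two neighbours cancel by (4). Since $\lambda_k-\lambda_{k-1}=k-1$, we obtain
$$e^{\lambda_ku}\,\Phi_H\big(G_k(x_i)x_z\big)=-a_k\beta_{k-1}\sum_{s_m<u}\alpha_me^{(k-1)(u-s_m)}+O(1).$$
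The sum has positive terms and grows exponentially, while $a_k\to\frac14$. The right side is therefore unbounded. As $u\le\tau$, this proves (8).

**Part 3.** If $i$ is mixed, its line is its own branch, and no other species reaches it. If $i$ is pure, connectedness of its event shows that another child shares its parent. That child is accessible from some species $z\ne i$, which then reaches the line. The assertion follows from Parts 1 and 2. ∎

### A.5 Proof of Lemma 4.6

**Case 1: all children are pure.** Then $D$ has one element. Fix distinct $i,j\in C$. It suffices to show that in $H'$ they are pure children of one parent, with branch lengths $t_i$ and $t_j$. Lemma 4.5 then supplies the functions $\theta$.

*The lines merge in $H'$.* Each of $i,j$ reaches the line of the other in $H$, and hence in $H'$. Order the events of $H'$ from the present into the past. Suppose, by symmetry, that the line of $i$ ends no later than that of $j$. A lineage from $j$ enters the line of $i$ at an event before this end, and so without leaving its own line. Thus the two lines merge, say at heights $s_i$ and $s_j$.

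*The heights are correct.* By (2),
$$\Phi_{H'}\big(x_i(1-x_j)\big)=g(s_i),\qquad g(s)=\int_0^s\theta(v)\,\mathrm dv+\Phi_s(G_2),$$
where $\theta$ and $\Phi_s$ refer to the line of $i$. In $H$ the same quantity is $g(t_i)$. The function $g$ is the same in both histories, by Lemma 4.5 and (5). It is continuous, and (5) gives $g'(s)=\Phi_s(G_2)>0$ away from finitely many points. Hence $s_i=t_i$, and likewise $s_j=t_j$.

*No event intervenes.* Suppose that one of the two lines passes through an event of $H'$ strictly below the merger. Another child of that event shares the parent lying on the line. This child is on neither line, so some species $z\notin\{i,j\}$ can enter one of the lines strictly below the merger.

Define
$$A_i(k)=\sum\alpha\,e^{k\delta},$$
where the sum runs over these entry points of $z$ on the line of $i$. Here $\alpha$ is the entry probability and $\delta>0$ is the distance to the merger. Define $A_j$ in the same way. After exchanging $i$ and $j$ if necessary, $A_i\ne0$ and $\lim A_j(k)/A_i(k)\le1$. All the $\delta$ are positive, so
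$$\limsup_k A_j(k-1)/A_i(k)<1.\tag{10}$$

Consider
$$R_k=e^{\lambda_{k+1}t_i+\lambda_kt_j}\,\Phi_H\big(G_{k+1}(x_i)G_k(x_j)x_z\big).$$
Computed in $H$ by (2), this is bounded. Now compute it in $H'$, as in (9). There are no source terms below the merger. Let $\Phi_*$ be the one-variable functional just above the merger, and put $q_k=\Phi_*(G_k^2)$. By (3),
$$R_k=-a_{k+1}A_i(k)\,q_k-a_kA_j(k-1)\,\Phi_*(G_{k+1}G_{k-1})+O(1).\tag{11}$$

The $q_k$ are bounded. By (6) and Lemma A.1, $q_k=\int J_k^2\,x(1-x)\psi(x)\,\mathrm dx$ for a continuous $\psi\ge0$ with $\psi(0)>0$. Markov's inequality for polynomials gives $|J_k'|\le2k^2$, so $J_k\ge\frac12$ on $[0,1/(4k^2)]$. Hence $q_k\ge ck^{-4}$ for some $c>0$.

For every $\varepsilon>0$ there are infinitely many $k$ with
$$\sqrt{q_{k+1}q_{k-1}}\le(1+\varepsilon)q_k.$$
Otherwise the second differences of $\log q_k$ would eventually exceed a positive constant, and $q_k$ would be unbounded. For such $k$, the Cauchy–Schwarz inequality gives $|\Phi_*(G_{k+1}G_{k-1})|\le(1+\varepsilon)q_k$.

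Take $\varepsilon$ small. Then (10) and (11) yield $|R_k|\ge c'A_i(k)k^{-4}-O(1)$ along these $k$, with $c'>0$. This tends to infinity, a contradiction.

**Case 2: some child is mixed.** By Lemma 4.5, the mixed members of $C$ are mixed in $H'$ and have the same branches there. Remove these branches from both histories, and let $\varphi$ be the common frequency measure.

By connectedness of $M$, any two mixed children are linked by a chain of mixed children in which neighbours share a parent. Also, every pure child shares its parent with a mixed child.

*The mixed children have a common event in $H'$.* Let $i,j\in C$ be mixed with a common parent $p$ in $H$. Suppose that their events in $H'$ differ and that the event of $i$ comes first. Then in $H'$ the species $j$ is not below any parent of $i$. Steer the parents of $i$ to $1$ and those of $j$ close to $0$. This gives
$$\varphi\{x_i=1,\ x_j<M_{jp}\}>0.$$
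In $H$, however, $x_i=1$ forces $x_p=1$ and hence $x_j\ge M_{jp}$. So all mixed members of $C$ belong to one event $E'$ of $H'$.

*The pure children belong to $E'$.* Let $j\in C$ be pure with parent $p$, and let $i\in C$ be mixed with $M_{ip}>0$. In $H$, the equality $x_i=1$ forces $x_p=1$. Similarly $x_i=0$ forces $x_p=0$, and then $x_j$ can be positive only through a mutation on the branch of $j$. Consequently, for all $z\notin\{i,j\}$,
$$\varphi\{x_i=1,\ x_j<1\}=0,\qquad\varphi\{x_i=0,\ x_j>0,\ x_z>0\}=0,\tag{12}$$
and
$$\int_{\{x_i=0\}}x_j\,\mathrm d\varphi=\int_0^{t_j}\theta_j(s)\,\mathrm ds.\tag{13}$$

By Lemma 4.5, $j$ is pure in $H'$. Let $p'$ be its parent there. The first equality in (12) and steering show that $j$ lies below a parent of $i$ in $H'$. So either $p'$ is itself a parent of $i$, or the event of $j$ comes before $E'$.

In the second case, $p'$ has another child, which is accessible from a species $z\notin\{i,j\}$, while $i$ is not below $p'$. Mutations on the branch of $p'$ then violate the second equality in (12). Hence $p'$ is a parent of $i$, and $j$ is a child of $E'$.

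It follows that (13) also holds in $H'$. The function $\theta$ on the line of $j$ is positive and is the same in both histories, so the two branches of $j$ coincide.

*The matrices agree.* Remove the remaining branches of $C$ from both histories. Let $M'_C$ consist of the rows of $E'$ indexed by $C$. Consider the common marginal measure of $(x_i)_{i\in C}$, away from $\mathbf0$ and $\mathbf1$.

In $H$ it is the image of the parental frequencies under the injective map $M$. By (6) and Lemma A.1, no parental frequency has an atom inside $(0,1)$. Together with steering, this shows that the atoms are exactly the points $M\mathbf1_V$ with $\emptyset\ne V\subsetneq D$.

In $H'$, steering shows that each column of $M_C'$ other than $\mathbf0$ and $\mathbf1$ is an atom. So each nonzero column equals $M\mathbf1_V$ for some nonempty $V\subseteq D$. The columns sum to $\mathbf1=M\mathbf1_D$, and $M$ is injective. These sets $V$ therefore partition $D$.

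Finally, $|D|\ge2$, so each column of $M$ is an atom and lies in the column space of $M'_C$. This forces all the sets $V$ to be singletons. ∎

### A.6 Proof of Theorem 4.3

We first recover the singletons. For $f\in\mathcal V$, the polynomial $f-\sum_i\partial_if(\mathbf0)G_k(x_i)$ lies in $\mathcal V^\circ$. By (6), both functionals tend to zero on $G_k(x_i)$ as $k\to\infty$. Hence $\Phi_H=\Phi_{H'}$ on all of $\mathcal V$.

We now use induction on the number of events of $H$, with $H'$ and the set of species arbitrary. If $H$ has no event, it has one species, whose line is infinite. By Lemma 4.5, the line in $H'$ is infinite too and has the same $\theta$. An event with a single child would end that line, so $H'=H$.

Otherwise let $(C,D,M)$ be the first event of $H$. Let $E'$ be the event of $H'$ given by Lemma 4.6, and identify $D$ with the parents of $C$ in $E'$. It remains possible that $E'$ has further children.

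Form $H''$ from $H'$ by replacing the species in $C$ with one species for each $p\in D$. Give that species a branch of length zero, and make it a pure child of $p$ in $E'$. Events before $E'$ do not involve the variables in $C$. So (2) holds for $H'$ with the same source terms and the same $S$ as for $H$, and with $H''$ in place of $H^-$. Therefore
$$\Phi_{H^-}(Sf)=\Phi_{H''}(Sf)\qquad(f\in\mathcal V).$$

The map $S$ is onto the space $\mathcal V$ for $(I\setminus C)\cup D$. Indeed, the operators $e^{t_iL_i}$ are bijections of $\mathcal V$, and $M$ has a left inverse, which necessarily maps $\mathbf1$ to $\mathbf1$. Thus $\Phi_{H^-}=\Phi_{H''}$.

In both $H^-$ and $H''$, extend the branch of each species in $D$ at its lower end by a piece of length $1$ with $\theta=1$. The functionals remain equal. In $H''$, split the modified event into its connected components. Delete each $1\times1$ component by concatenating its two branches. This changes no gene tree law and produces a history in the sense of Definition 3.1. By induction, the two extended histories are equal.

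Suppose that $E'$ had a child outside $C$. By connectedness, some such child would have a parent $p\in D$. The species $p$ would then have a branch of length exactly $1$ in the extension of $H''$. In the extension of $H^-$ its branch is longer than $1$, a contradiction.

So $E'=(C,D,M)$. Its children are species, so it can be moved to the front of $H'$. Removing the added pieces shows that the rest of $H'$ equals $H^-$. ∎

### A.7 Proof of Theorem 4.1

Up to relabelling, there are finitely many pairs of shapes of size at most $\kappa$. Fix one pair.

The operator $L$ is diagonalizable on polynomials, with nonpositive integer eigenvalues. By (2), for each $f\in\mathcal V^\circ$ the difference $\Phi_H(f)-\Phi_{H'}(f)$ is therefore given by a polynomial $Q_f$. Its finitely many variables are the matrix entries, the values of $\theta$, the finite epoch lengths $t$ and the numbers $e^{-t}$, for both histories.

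By the Hilbert basis theorem, the ideal generated by all the $Q_f$ is generated by finitely many of them. Let $n_0\ge3$ bound the degrees of the corresponding $f$, over all pairs of shapes.

Now suppose that all $n_i\ge n_0$. If the derivatives agree, then so do the mean split lengths, by Proposition 2.1. In either case $\Phi_H$ and $\Phi_{H'}$ agree on the polynomials
$$x^a(1-x)^{n-a},\qquad 0\le a\le n,\quad 2\le|a|\le N-1.$$
These span the members of $\mathcal V^\circ$ of degree at most $n_i$ in each $x_i$. To see this, expand such a member in the Bernstein basis. Its coefficients for $a=0$, $|a|=1$ and $a=n$ vanish.

All generators of the ideal therefore vanish at the parameters of $(H,H')$. Hence $\Phi_H=\Phi_{H'}$ on $\mathcal V^\circ$, and Theorem 4.3 applies. ∎

### A.8 Proof of Theorem 4.7

By Proposition 2.1 and Lemma 4.2, we know the mean split lengths for every subset of the species. For three species write $w(ab|c)=\Phi_H(x_ax_b(1-x_c))$.

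Suppose that the species tree displays $ab|c$. Either the lineages of $a$ and $b$ merge before meeting that of $c$, or the three become exchangeable. Hence $w(ab|c)>w(ac|b)=w(bc|a)$. This determines the species tree.

Next we find the value $\theta_0$ on the root branch. In Kingman's coalescent with $\theta=1$, a given split has mean length $\frac13$ for three lineages and $\frac16$ for four. Below, $\ell$ refers to the subsample $\{a,b,c,d\}$.

**Case 1: both children of the root are nonterminal.** Choose species forming $((a,b),(c,d))$, with these two children as its inner branches. Let their lengths be $-\log X$ and $-\log Y$. Conditioning on the lineages that enter the root branch gives
$$6\ell(ac)=\theta_0XY,\qquad6\ell(abc)=\theta_0Y(2-X),\qquad6\ell(acd)=\theta_0X(2-Y).$$
The ratios determine $X$ and $Y$, and then $\theta_0$.

**Case 2: one child of the root is a species $d$.** The other child has a branch $(t,\theta_1)$. It has a nonterminal child, of length $-\log X$, say. Choose species forming $(((a,b),c),d)$ accordingly, and put $Y=e^{-t}$. Three lineages remain three after time $t$ with probability $Y^3$, and become two with probability $\frac32(Y-Y^3)$. This gives
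$$6\ell(ad)=\theta_0XY,\qquad6\ell(cd)=\theta_0Y(2-X).$$
So $X$ and $\eta=\theta_0Y$ are known.

Put $h(t)=t-1+Y$ and $g(t)=1-\frac32Y+\frac12Y^3$. We also know
$$u:=w(ac|d)-w(ad|c)=\theta_1h(t)+\eta(e^t-1),$$
$$v:=3w(ac|b)/X=\theta_1g(t)+\tfrac12\eta(3-Y^2).$$
Solve the first equation for $\theta_1$ as a function of $t$. It is positive on an interval. There, the right side of the second equation has derivative
$$\theta_1\Big(g'-\frac{gh'}h\Big)-\eta\Big(\frac ghe^t-Y^2\Big).$$
The ratio $g'/h'=\frac32Y(1+Y)$ is decreasing, and $g(0)=h(0)=0$. Hence $g/h>g'/h'>\frac32Y$, and the derivative is negative. This determines $t$, and so $\theta_0=\eta e^t$.

**The remaining branches.** Proceed downward. Let $(t,\theta)$ be a nonterminal branch all of whose ancestral branches are known. Choose $a$ and $b$ below its two children, and $c$ below its sibling. Then
$$w(ac|b)=e^{-t}K,\qquad w(ab|c)-w(ac|b)=\theta h(t)+(1-e^{-t})K',$$
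where $K>0$ and $K'$ depend only on the ancestral branches. These equations determine $t$ and $\theta$. ∎

### A.9 Proofs of Corollaries 5.1 and 5.2

The function $\sigma\mapsto\|T\|\cos\angle_\star(\sigma,T)$ is $\|T\|$-Lipschitz on the compact space $\Sigma_\star$. Empirical derivatives therefore converge uniformly to their expectations, almost surely. By full support, the directions of the data become dense. For either choice of $\Sigma$,
$$Z\longrightarrow\sup_{\sigma\in\Sigma_\star}\big|\nabla_\sigma F_{P_H}(\star)-\nabla_\sigma F_{P_{H'}}(\star)\big|.$$
This limit is positive by Theorem 4.1.

Now condition on the data, which consist of $m$ and $m'$ trees. For fixed $\sigma$, a permuted difference has mean zero. Its variance is at most $2(1/m+1/m')$ times the pooled mean of $\|T\|^2$. Its Lipschitz constant in $\sigma$ has expectation at most twice the pooled mean of $\|T\|$. Chebyshev's inequality on finite nets of $\Sigma_\star$ gives $Z_b\to0$ in probability for each $b$. This proves Corollary 5.1.

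For Corollary 5.2, the empirical mean split lengths converge almost surely to $\ell_{P_H}$. The least squares criterion thus tends to zero at $H$, and hence at its minimizers. Mean split lengths are continuous in the parameters. Every limit point of the minimizers therefore has the same mean split lengths as $H$, and it equals $H$ by Theorem 4.1. ∎
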